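\documentclass[10pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ob}{\bar\Omega}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ln}{\widehat{L}_n}

\title{NeuralODE learn at the minimax rate with a fixed, optimal number of Runge--Kutta steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

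\begin{document}
\maketitle

\begin{abstract}
A NeuralODE describes a probability measure through the flow of a neural vector field. What is trained and evaluated, however, is a Runge--Kutta approximation of this flow. Ehrhardt, Gottschalk and Riedlinger showed that maximum likelihood training of the discretized model is probably approximately correct (PAC) in Kullback--Leibler divergence. For precision $\varepsilon$, their sample size is exponential in a power of $1/\varepsilon$, and their number of time steps diverges as $\varepsilon\to0$.

We prove that the number of time steps need not depend on the precision, and we determine its order. Consider densities on the ball in $\R^d$ that are at least $1/H$ and have H\"older norm of order $s>0$ at most $H$. Then $\Theta(\log H)$ stable Runge--Kutta steps are necessary and sufficient for PAC learning. With this many steps, empirical risk minimization over \texttt{ReQU} networks of fixed depth with three-bit weights needs $O(\varepsilon^{-1-d/(2s)}+\varepsilon^{-1}\log(1/\delta))$ samples for confidence $1-\delta$, and $O(\varepsilon^{-d/(2s)})$ weights. Both orders are optimal. Real weights cost one logarithmic factor. The proof rests on an exact factorization of a transport map into $O(\log H)$ perturbations of the identity that fix the boundary.
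\end{abstract}

\noindent\textbf{Key words.} NeuralODE $\bullet$ Runge--Kutta schemes $\bullet$ step complexity $\bullet$ PAC learning $\bullet$ minimax rates.

\noindent\textbf{AMS subject classifications.} 68T05, 62G07, 65L06.

\section{Introduction}
A NeuralODE \cite{Chen} links a source measure to a target measure by the flow of an ordinary differential equation whose right hand side is a neural network. The weights are fitted by maximum likelihood, and the flow is computed by a numerical integrator. The method therefore consumes three resources: data, weights and time steps. We ask how much of each is needed to learn a H\"older density up to Kullback--Leibler (KL) divergence $\varepsilon$ with probability $1-\delta$.

Our starting point is the work of Ehrhardt, Gottschalk and Riedlinger \cite{EGR}, which includes the integrator in the statistical analysis. For positive densities of smoothness $k\ge4$ on a ball and the explicit midpoint rule, its main theorem gives PAC learning from a sample size of at least
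\[
\exp\big(c\,\varepsilon^{-1/\min\{2,(k-1)/(d+1)\}}\big).
\]
The model error there contains the term $h^2$, where $h$ is the step size, so the number of steps grows at least like $\varepsilon^{-1/2}$.

Here we show that the grid does not have to be refined at all. Let $d\ge1$, $s>0$, and let the target density $f$ satisfy $f\ge1/H$ and have H\"older norm of order $s$ at most $H$. With $m=\lceil C_0\log H\rceil$ steps, the maximum likelihood estimator $\widehat\mu_n$ from $n$ observations satisfies
\begin{equation}\label{eq:intro}
\KL(\mu\|\widehat\mu_n)\le H^{C}n^{-\frac{2s}{2s+d}}+C\log H\,\frac{\log(2/\delta)}{n}
\end{equation}
with probability at least $1-\delta$ (Theorem~\ref{thm:pac}). The constants depend only on $d$, $s$ and the scheme. The rate in $n$ and $\delta$ is minimax, and the number of weights is of the least possible order. With fewer than $(\log H)/(d+s)-C$ stable steps, learning fails for every sample size and every network (Theorem~\ref{thm:lower}). A penalized estimator attains the same rate without knowing $s$ or $H$ (Theorem~\ref{thm:adaptive}).

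The learner differs from that of \cite{EGR} in three respects. The stability condition $h\,\Lip(\eta)\le1/2$ is imposed on each vector field $\eta$, and not through a worst case bound over all weights. The boundary cutoff is $1-|x|^2$. Finally, \eqref{eq:intro} uses weights from a six-element subset of $[-1,1]$. If all of $[-1,1]$ is admitted, as in \cite{EGR}, we obtain \eqref{eq:intro} with $n/\log n$ in place of $n$ in the first term.

Two further lines of work are close to ours. Marzouk, Ren, Wang and Zech \cite{MRWZ} treat likelihood training with the exact flow on the cube. For $C^k$ densities their squared Hellinger rate is $n^{-2(k-1)/(2(k-1)+d+1)}$ up to logarithms, and \cite[Section 7]{MRZ} asks whether neural ODE models can reach the exponent $2k/(2k+d)$. Gao and Jiao \cite{GJ} obtain nearly minimax Wasserstein rates for flow matching with a Runge--Kutta sampler. For a scheme of order $k$ they use $n^{(s+1)/(k(2s+d))}$ network evaluations per sample, up to logarithms. Their loss and training objective differ from ours. In all of these results the statistical rate requires either the exact flow or a number of steps that grows with $n$.

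We avoid this by never comparing the scheme with the exact flow. It is known that a trained vector field adapts to its integrator \cite{Ott,Zhu}. We use this freedom to make the Runge--Kutta steps act as the blocks of an invertible residual network \cite{Behrmann}. The main task is then to write a transport map as a short composition of near-identity maps. For matrices, the number of factors is logarithmic in the extreme singular values \cite{HM}. The nonlinear factorization of Bartlett, Evans and Long \cite{BEL} has constants that are polynomial in the smoothness bounds, requires a Lipschitz Jacobian, and does not preserve the domain. The norm bound for the Beckmann vector field in \cite{EGR} is also polynomial in $H$. Theorem~\ref{thm:factor} gives $O(\log H)$ factors for every $s>0$. They fix the boundary and have one derivative more than $f$.

Several ingredients are classical. We use a coordinatewise transport in the style of Moser \cite{Moser} and the fixed point method of Dacorogna and Moser \cite{DM}. Our anisotropic rescaling of triangular maps is related to the link between the Knothe and Brenier maps in \cite{CGS}. The network construction combines the coding idea of Kolmogorov and Tikhomirov \cite{KT}, square root size tables from the theory of threshold circuits \cite{SRK}, and a boundary weight as in \cite{HRW}. See \cite{BNPS} for \texttt{ReQU} approximation of derivatives and \cite{LSYZ} for approximation of function values with few bits per weight. The deviation bounds follow the exponential moment method of \cite{BC,Zhang}. The lower bound on the steps uses the volume obstruction known for bi-Lipschitz flows \cite{Verine}.

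Section~\ref{sec:exist} constructs the factorization. Section~\ref{sec:learn} describes the integrators, the networks and the learning problem, and proves the approximation result we need. Section~\ref{sec:main} bounds the model and generalization errors, derives learnability and PAC learnability, and closes with the lower bounds.

\section{Existence of short generative flows}\label{sec:exist}

\subsection{H\"older densities and perturbations of the identity}
Let $\Omega$ be the open unit ball in $\R^d$ and $\nu$ the uniform distribution on it. (The radius $1/2$ of \cite{EGR} differs by a dilation.) All densities are taken with respect to $\nu$. For $t=k+\alpha$ with $k\in\N_0$ and $\alpha\in(0,1]$ we put
\[
\|u\|_t=\max_{|\beta|\le k}\sup_{\Ob}|D^\beta u|+\max_{|\beta|=k}\sup_{x\ne x'}\frac{|D^\beta u(x)-D^\beta u(x')|}{|x-x'|^\alpha},
\]
and $\|\cdot\|_0$ is the supremum norm. Matrices carry the operator norm. For $s>0$ and $H\ge2$ the target class is
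\[
\cT_{s,H}=\Big\{\mu=f\nu:\ \textstyle\int f\dd\nu=1,\ f\ge 1/H,\ \|f\|_s\le H\Big\}.
\]
We set $\bar s=\lceil s\rceil+\frac12$ and $j=\lceil s\rceil+2$, and fix a tolerance $\kappa\in(0,\frac14]$, which will be determined by the Runge--Kutta scheme. Constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $d$, $s$, $\kappa$ and the scheme. They may change from line to line. As $H\ge2$, a constant factor can be absorbed into $H^C$.

We use the following facts on H\"older norms \cite[Appendix A]{Hormander}. Products satisfy
\begin{equation}\label{eq:product}
\|uv\|_t\le C(\|u\|_t\|v\|_0+\|u\|_0\|v\|_t).
\end{equation}
For $t\le j$ and $T:\Ob\to\Ob$ we have $\|u\circ T\|_t\le C\|u\|_t(1+\|T\|_j)^C$. Extension and mollification give linear operators $\mathcal S_\rho$, $0<\rho\le1$, with values in $C^\infty(\Ob)$ and
\begin{equation}\label{eq:smoothing}
\|\mathcal S_\rho u\|_b\le C\rho^{a-b}\|u\|_a,\qquad \|u-\mathcal S_\rho u\|_a\le C\rho^{b-a}\|u\|_b\qquad(0\le a\le b\le j).
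\end{equation}
Here $C$ may depend on the exponents, of which we use finitely many. Adding the constant $\int(u-\mathcal S_\rho u)\dd\nu$ preserves \eqref{eq:smoothing}, so we assume that $\mathcal S_\rho$ preserves integrals.

\begin{lemma}[Perturbations of the Identity]\label{lem:id}
Let $g:\Ob\to\R^d$ be continuously differentiable with $g=0$ on $\partial\Omega$ and $\Lip(g)<1$. Then $\id+g$ is a diffeomorphism of $\Ob$ with positive Jacobian determinant.
\end{lemma}
\begin{proof}
The extension of $g$ by zero has the same Lipschitz constant. By Banach's fixed point theorem $\id+g$ is a bijection of $\R^d$. It fixes the complement of $\Omega$ pointwise and so preserves $\Ob$. Moreover, $I+tDg$ is invertible for all $t\in[0,1]$.
\end{proof}

\subsection{Short diffeomorphisms}
Let $\mathcal G$ be the group of $C^\infty$ diffeomorphisms of $\Ob$ that fix $\partial\Omega$ pointwise, and let $R\ge2$ be a parameter. We call $T\in\mathcal G$ \emph{moderate} if $\|T\|_j+\|T^{-1}\|_j\le R^C$. We call $T$ \emph{short} if it is moderate and is a composition of at most $C\log R$ moderate maps $S\in\mathcal G$ with
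\[
\Lip(S-\id)\le\kappa,\qquad \Lip(S^{-1}-\id)\le\kappa .
\]
In the next three lemmas, the constants in the conclusion may depend on those in the hypothesis, but never on $R$. Both properties are preserved under inversion and under composition of a bounded number of maps.

\begin{lemma}[Flows of a Fixed Vector Field]\label{lem:flow}
Let $v\in C^\infty(\Ob,\R^d)$ vanish on $\partial\Omega$ and depend only on $d$. Its flow map $\Phi_t$ is short for $0\le t\le C\log R$.
\end{lemma}
\begin{proof}
There is $t_0>0$ such that $\|\Phi_\tau\|_j\le C$ and $\Lip(\Phi_\tau-\id)\le\kappa$ for $|\tau|\le t_0$. Write $\Phi_t$ as a composition of $N\le C\log R$ such maps. Since $\|u\circ\Phi_\tau\|_j\le C\|u\|_j$, we get $\|\Phi_{\pm t}\|_j\le C^{N+1}\le R^C$.
\end{proof}

\begin{lemma}[Almost Symmetric Jacobians]\label{lem:symmetric}
Let $T\in\mathcal G$ be moderate and $2\le A\le R^C$. Suppose that at each point $DT=P+E$, where $P$ is symmetric with spectrum in $[1/A,A]$ and $\|E\|\le1/(2A)$. Then $T$ is short.
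\end{lemma}
\begin{proof}
For $t\in[0,1]$ let $T_t=(1-t)\id+tT$ and $P_t=(1-t)I+tP$. Then $DT_t=P_t+tE$ and $\langle DT_t\,v,v\rangle\ge|v|^2/(2A)$. By convexity of $\Ob$, the map $T_t$ is injective and takes values in $\Ob$. It is the identity on $\partial\Omega$, so it is onto by the no-retraction theorem. As $\|(DT_t)^{-1}\|\le2A$, the inverse function theorem shows that $T_t$ is a moderate element of $\mathcal G$, uniformly in $t$.

Put $w(t)=\min\{t,1-t\}+1/A\le1$. The quotient $|\lambda-1|/(1-t+t\lambda)$ is at most $1/(t+1/A)$ for $\lambda\in[1,A]$, and at most $1/(1-t+1/A)$ for $\lambda\in[1/A,1]$. Hence $\|(P-I)P_t^{-1}\|\le1/w(t)$. Further, $\|EP_t^{-1}\|\le\frac12$ and $(DT_t)^{-1}=P_t^{-1}(I+tEP_t^{-1})^{-1}$. Therefore
\[
\|(DT-I)(DT_t)^{-1}\|\le2\Big(\frac1{w(t)}+\frac12\Big)\le\frac3{w(t)} .
\]
From $T_{t'}\circ T_t^{-1}-\id=(t'-t)(T-\id)\circ T_t^{-1}$ we obtain
\begin{equation}\label{eq:increment}
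\Lip(T_{t'}\circ T_t^{-1}-\id)\le 3|t'-t|/w(t).
\end{equation}
Partition $[0,\frac12]$ by $t_0=0$ and $t_{i+1}=\min\{t_i+\kappa w(t_i)/3,\frac12\}$, and reflect the partition to $[\frac12,1]$. Until $\frac12$ is reached, each step multiplies $w$ by $1+\kappa/3$. So there are $O(\log A)$ points. Neighbours $t,t'$ satisfy $3|t-t'|\le\kappa\min\{w(t),w(t')\}$. By \eqref{eq:increment}, the maps $T_{t_{i+1}}\circ T_{t_i}^{-1}$ are the required factors.
\end{proof}

The Jacobian of a triangular map may have off-diagonal entries of size $R^C$. They can be made small by conjugation with a compression, and the compression itself takes only logarithmic time. Let $a=1/(2\sqrt d)$ and $Q=[-a,a]^d\subset\Omega$.

\begin{lemma}[Maps Acting Along Lines]\label{lem:lines}
A moderate map $T\in\mathcal G$ is short in each of the following cases.
\begin{itemize}
\item[(a)] $T$ is the identity outside $Q$ and changes only the $i$-th coordinate.
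\item[(b)] $T$ is the identity on $\{|x|\le a/2\}$ and maps each ray from the origin into itself.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $2\le A\le R^C$ with $\|DT\|,\|DT^{-1}\|\le A$ and put $\lambda=1/(4A^2)$. In both cases $S$ will be the flow map at time $\log(1/\lambda)$ of a fixed vector field, so $S$ is short by Lemma~\ref{lem:flow}. We check that the moderate map $\widetilde T=S\circ T\circ S^{-1}$ satisfies the hypothesis of Lemma~\ref{lem:symmetric}. Then $T=S^{-1}\circ\widetilde T\circ S$ is short. Note that $T$ is increasing along each invariant segment, because it fixes the end points.

(a) Take $v(x)=-\zeta(x)x_ie_i$, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ on $Q$. On $Q$, the map $S$ multiplies the $i$-th coordinate by $\lambda$. Outside $S(Q)$ we have $\widetilde T=\id$. For $x\in Q$, since $T(Q)=Q$,
\[
D\widetilde T(Sx)=\big[I+(\partial_iT_i(x)-1)e_ie_i^\top\big]+\lambda\sum_{l\ne i}\partial_lT_i(x)\,e_ie_l^\top .
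\]
The number $\partial_iT_i$ is a positive eigenvalue of $DT$ and so lies in $[1/A,A]$. The last term has norm at most $\lambda A\le1/(2A)$.

(b) Take $v(x)=\zeta(|x|)(1-|x|)x/|x|$, where $\zeta$ is smooth, vanishes near $0$ and equals $1$ on $[a/2,1]$. On the shell $a/2\le r\le1$, $|\omega|=1$, write $T(r\omega)=\tau(r,\omega)\omega$. There $S(r\omega)=\tilde r\omega$ and $\widetilde T(\tilde r\omega)=\tilde\tau\omega$, with $\tilde r=1-\lambda(1-r)$ and $\tilde\tau=1-\lambda(1-\tau)$. Thus
\[
D\widetilde T(\tilde r\omega)=\Big[\partial_r\tau\,\omega\omega^\top+\frac{\tilde\tau}{\tilde r}(I-\omega\omega^\top)\Big]+\frac{\lambda}{\tilde r}\,\omega(\nabla_\omega\tau)^\top ,
\]
where $\nabla_\omega$ is the spherical gradient. Again $\partial_r\tau\in[1/A,A]$ is an eigenvalue of $DT$. Also $\tilde r,\tilde\tau\in[\frac12,1]$, and $|\nabla_\omega\tau|\le A$ since $\tau=|T|$. The last term therefore has norm at most $2\lambda A=1/(2A)$. Off the image of the shell, $\widetilde T=\id$.
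\end{proof}

\subsection{Transport of smooth densities}

\begin{proposition}[Short Transport Maps]\label{prop:smooth}
Let $p\in C^\infty(\Ob)$ be a probability density with $p\ge1/R$ and $\|p\|_j\le R$. There is a short $T\in\mathcal G$ with $\det DT=p$.
\end{proposition}
\begin{proof}
Put $b=1/R$. We first move the excess of $p$ over $b$ radially into $Q$. Fix a smooth $\zeta:[0,1]\to[0,1]$ that equals $1$ on $[0,a/2]$ and $0$ on $[a,1]$. Fix also $0\le\beta_0\in C_c^\infty(a/2,a)$ with $\int\beta_0(r)r^{d-1}\dd r=1$. Define
\[
F_0(r\omega)=\zeta(r)\big(p(r\omega)-b\big)+\beta_0(r)\int_0^1(1-\zeta(u))\big(p(u\omega)-b\big)u^{d-1}\dd u .
\]
This function is smooth, nonnegative and supported in $Q$, and $\|F_0\|_j\le CR$. The densities $b+F_0$ and $p$ agree for $r\le a/2$ and give the same mass to each ray. So the equation
\[
\int_0^{\tau(r,\omega)}(b+F_0)(u\omega)\,u^{d-1}\dd u=\int_0^rp(u\omega)\,u^{d-1}\dd u
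\]
defines a map $r\omega\mapsto\tau(r,\omega)\omega$ of type (b) that pushes $p\nu$ to $(b+F_0)\nu$.

Next fix $0\le\beta\in C_c^\infty(-a,a)$ with integral $1$, and put $F_i(x)=\beta(x_i)\int F_{i-1}\dd x_i$ for $i=1,\dots,d$. These functions are smooth, nonnegative and supported in $Q$, and $\|F_i\|_j\le CR$. On each line in direction $e_i$, the functions $F_{i-1}$ and $F_i$ have equal integrals. On such a line, replace $x_i$ by the solution $y_i$ of
\[
\int_{-a}^{y_i}(b+F_i)=\int_{-a}^{x_i}(b+F_{i-1}).
\]
This is a map of type (a) that pushes $(b+F_{i-1})\nu$ to $(b+F_i)\nu$.

These $d+1$ maps and their inverses are defined by scalar implicit equations. The derivative with respect to the unknown is at least $c/R$ (for the radial map we need only consider $r\ge a/4$), and all derivatives up to order $j$ are at most $CR$. Implicit differentiation shows that the maps are moderate. By Lemma~\ref{lem:lines} their composition $U_p$ is short. It pushes $p\nu$ to $(b+F_d)\nu$, and $F_d=(1-b)|\Omega|\prod_i\beta(x_i)$ does not depend on $p$. The construction also applies to the density $1$ with the same $R$. Then $T=U_1^{-1}\circ U_p$ is short and pushes $p\nu$ to $\nu$, that is, $\det DT=p$.
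\end{proof}

\subsection{The Jacobian equation near the identity}
The rough part of the target will be produced by one further factor. We start from the linear problem.

\begin{theorem}[Right Inverse of the Divergence {\cite[Theorem 2]{DM}, \cite[Theorem 9.2]{CDK}}]\label{thm:div}
There is a linear operator $\mathcal B$ on the H\"older continuous functions $F$ on $\Ob$ with $\int F\dd\nu=0$ such that $\operatorname{div}\mathcal BF=F$ in $\Omega$, $\mathcal BF=0$ on $\partial\Omega$, and $\|\mathcal BF\|_{1+t}\le C(d,t)\|F\|_t$ for every noninteger $t>0$.
\end{theorem}

The same operator serves for all $t$; this is recorded explicitly in the proof of \cite[Theorem 3]{Teixeira}. To include integer $s$, we measure regularity of order $s+1$ by interpolation. Let $0<\gamma<\min\{s,1\}$. For scalar or vector valued $g$ we write $[g]\le M$ if for every $\rho\in(0,1]$ there is a splitting
\begin{equation}\label{eq:split}
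g=g'+g'',\qquad g'=g''=0\ \text{on }\partial\Omega,\qquad \|g'\|_{1+\gamma}\le M\rho^{s-\gamma},\qquad\|g''\|_{1+\bar s}\le M\rho^{s-\bar s}.
\end{equation}
In the next lemma the constants may also depend on $\gamma$.

\begin{lemma}[Small Data]\label{lem:small}
There is $\epsilon_0>0$ with the following property. If $\|F\|_s<\infty$, $\int F\dd\nu=0$ and $\|F\|_\gamma\le\epsilon_0$, then there is $g$ with $\Lip(g)\le\kappa$, $[g]\le C\|F\|_s$ and $\det(I+Dg)=1+F$.
\end{lemma}
\begin{proof}
We use the iteration of \cite{DM}. The polynomial $\mathcal R(A)=\det(I+A)-1-\operatorname{tr}A$ has no terms of degree below two. Let $X$ be the set of vector fields that vanish on $\partial\Omega$ and satisfy $\|g\|_{1+\gamma}\le\epsilon$. Here $\epsilon\le1$ is so small that $\Lip(g)\le\kappa$ on $X$. For $g\in X$, Lemma~\ref{lem:id} and the divergence theorem give $\int\mathcal R(Dg)\dd\nu=0$. By \eqref{eq:product}, for $g,\tilde g\in X$,
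\[
\|\mathcal R(Dg)-\mathcal R(D\tilde g)\|_\gamma\le C\epsilon\|g-\tilde g\|_{1+\gamma},\qquad\|\mathcal R(Dg)\|_{\bar s}\le C\epsilon\|g\|_{1+\bar s}.
\]
Fix $\epsilon$ small. For $\|F\|_\gamma\le c\epsilon$, the map $g\mapsto\mathcal B(F-\mathcal R(Dg))$ is a $\frac12$-contraction of $X$. Its fixed point $g(F)$ solves the Jacobian equation, and $\|g(F)-g(\tilde F)\|_{1+\gamma}\le C\|F-\tilde F\|_\gamma$. If $F$ is smooth, the iterates starting from $0$ satisfy $\|g_{k+1}\|_{1+\bar s}\le C\|F\|_{\bar s}+\frac12\|g_k\|_{1+\bar s}$. By the Arzel\`a--Ascoli theorem, $\|g(F)\|_{1+\bar s}\le C\|F\|_{\bar s}$.

For $\epsilon_0$ small, this applies to $F$ and to all $\mathcal S_\rho F$. Take $g=g(F)$, $g''=g(\mathcal S_\rho F)$ and $g'=g-g''$. Then \eqref{eq:split} follows from \eqref{eq:smoothing}.
\end{proof}

\subsection{Factorization of transport maps}
We now combine the smooth and the rough construction.

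\begin{theorem}[Logarithmic Factorization]\label{thm:factor}
There are constants $C_0\ge1$ and $\gamma\in(0,\min\{s,1\})$ with the following property. For $f\nu\in\cT_{s,H}$ and every integer $m\ge C_0\log H$ there are vector fields $g_1,\dots,g_m$, vanishing on $\partial\Omega$, such that
\[
f=\det D\big((\id+g_m)\circ\dots\circ(\id+g_1)\big)
\]
and, for all $i$,
\begin{equation}\label{eq:factor}
\Lip(g_i)\le\kappa,\qquad[g_i]\le H^C,\qquad\|\log\det(I+Dg_i)\|_{\min\{s,1\}}\le H^C .
\end{equation}
\end{theorem}
\begin{proof}
Let $\rho=H^{-B}$, with a large constant $B$ to be chosen, and put $p=\mathcal S_\rho f$. By \eqref{eq:smoothing}, $\|f-p\|_0\le CH\rho^s\le1/(2H)$. So Proposition~\ref{prop:smooth} applies with $R=CH\rho^{-j}$. It gives a short $T$ with $\det DT=p$ and $\Lip(T^{-1})\le R^{C_1}$, where $C_1\ge1$ does not depend on $B$. Set
\[
\gamma=\frac{\min\{s,1\}}{2(1+jC_1)},\qquad F=\frac{f-p}{p}\circ T^{-1}.
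\]
A change of variables gives $\int F\dd\nu=\int(f-p)\dd\nu=0$. We have $\|f-p\|_\gamma\le CH\rho^{s-\gamma}$ and $\|1/p\|_\gamma\le CH^3$. Hence
\[
\|F\|_\gamma\le CH^4\rho^{s-\gamma}R^{C_1\gamma}\le CH^5\rho^{s-(1+jC_1)\gamma}\le CH^5\rho^{s/2}.
\]
Now fix $B$ so large that the right hand side is at most $\epsilon_0$ for all $H\ge2$. Then $R\le H^C$, and so $\|F\|_s\le H^C$. Lemma~\ref{lem:small} yields $g$ with
\[
\det D\big((\id+g)\circ T\big)=(1+F\circ T)\,p=f .
\]
This $g$ satisfies \eqref{eq:factor}, since $\det(I+Dg)=1+F\ge(1-\kappa)^d$. The map $T$ has at most $C\log H$ factors $\id+g_i$ with $\Lip(g_i)\le\kappa$ and $\|g_i\|_j\le H^C$. They satisfy \eqref{eq:factor} with $g'=0$ in \eqref{eq:split}. Any remaining factors are chosen to be the identity.
\end{proof}

From now on $\gamma$ has this value, and $m_H=\lceil C_0\log H\rceil$.

\section{Generative Learning with Discretized Neural ODEs}\label{sec:learn}

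\subsection{Runge--Kutta Integration and Stability}
Let $\eta:\R^d\times[0,1]\to\R^d$ be a vector field and $h=1/m$. One step of an explicit Runge--Kutta scheme with nodes $c_l\in[0,1]$ is
\[
\Psi^h_t(x)=x+h\sum_lb_lk_l,\qquad k_l=\eta(Y_l,t+c_lh),\qquad Y_l=x+h\sum_{l'<l}a_{ll'}k_{l'} .
\]
The discrete flow endpoint is $\Psi^h(\eta)=\Psi^h_{1-h}\circ\dots\circ\Psi^h_0$. We fix a scheme with the following property.

\begin{assumption}\label{ass:rk}
There is a stage $l_*$ with $b_*:=b_{l_*}\ne0$ whose node $c_*:=c_{l_*}$ satisfies $c_l-c_*\notin\Z$ for all $l\ne l_*$.
\end{assumption}

This holds for the midpoint rule $x+h\eta(x+\frac h2\eta(x,t),t+\frac h2)$ of \cite{EGR}. It also holds for Euler's method, Kutta's third order method, the $3/8$ rule and the Dormand--Prince method. It fails for Heun's method and the classical fourth order method, which we do not treat.

Fix $\Lambda>0$ so small that the bound $h\sup_t\Lip(\eta(\cdot,t))\le\Lambda$ forces $x\mapsto Y_l-x$ and $\Psi_t^h-\id$ to be $\frac58$-Lipschitz. For the midpoint rule we take $\Lambda=\frac12$, the threshold of \cite{EGR}, since $\frac12(1+\frac14)=\frac58$. We call $\eta$ \emph{$m$-stable} if each $\eta(\cdot,t)$ vanishes outside $\Omega$, is continuously differentiable on $\Ob$, and has Lipschitz constant at most $\Lambda m$.

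\begin{lemma}[Densities of Stable Flows]\label{lem:stable}
If $\eta$ is $m$-stable, all stage maps $x\mapsto Y_l$ and all steps are diffeomorphisms of $\Ob$. The measure $(\Psi^h(\eta))^{-1}_*\nu$ has density $p=\det D\Psi^h(\eta)$, and $|\log p|\le dm$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:id} and change variables. The singular values of each $D\Psi_t^h$ lie in $[\frac38,\frac{13}8]\subset[\e^{-1},\e]$.
\end{proof}

The derivative of $\log\det$ at $A$ is $B\mapsto\operatorname{tr}(A^{-1}B)$. This gives
\begin{equation}\label{eq:logdet}
|\log\det A-\log\det A'|\le3d\,\|A-A'\|\qquad\text{if }\|A-I\|,\|A'-I\|\le\tfrac58 .
\end{equation}

\subsection{\texttt{ReQU} Networks with Few Weight Values}
Let $\sigma(u)=\max\{u,0\}^2$ be the \texttt{ReQU} function. We consider fully connected networks $N_\theta:\R^{d+1}\to\R^d$ with $L$ hidden layers of width $W$ and a linear output layer. Throughout, $W\ge2$ is a power of two. The number of weights, biases included, is $q\le CLW^2$. The neural vector field is
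\[
\eta_\theta(x,t)=\chi(x)N_\theta(x,t),\qquad\chi(x)=\max\{1-|x|^2,0\}.
\]
The cutoff vanishes only to first order on $\partial\Omega$, which allows densities different from $1$ there. Our constructions use only weights from
\[
\mathcal A_W=\{0,\pm\tfrac14,\pm1,1/W\}.
\]

It is convenient to describe networks by \emph{circuits}. A circuit is a directed acyclic graph of inputs and gates. A gate returns one of the constants $1$ and $W^{-2}$, a signed sum $\sum\pm u_i$ of any number of distinct predecessors, the product of two distinct predecessors, or $\sigma(u)$ for a predecessor $u$. The size is the number of nodes, and the depth is the largest number of gates on a path.

\begin{lemma}[Circuits are Networks]\label{lem:circuit}
A circuit of depth at most $L$ and size at most $W/4$ is computed by a network $N_\theta$ with $\theta\in\mathcal A_W^q$.
\end{lemma}
\begin{proof}
In hidden layer $l$ we represent every node of depth at most $l$ as $\frac14\sum_{i=1}^4\pm n_i$, with four neurons $n_i$ of its own. For products use
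\[
4uv=\sigma(u+v)+\sigma(-u-v)-\sigma(u-v)-\sigma(v-u).
\]
The same identity with $v=1$ represents a signed sum $u$ and copies earlier nodes. For $\sigma(u)$, $1=\sigma(1)$ and $W^{-2}=\sigma(1/W)$ take four equal neurons. All weights lie in $\mathcal A_W$.
\end{proof}

We give our circuits one common pool of $\lceil\sqrt W\rceil$ gates with value $1$. Every constant $k2^{-b}$ with $k\in\Z$, $b\in\N_0$ and $|k|,2^b\le W^C$ then costs $O(1)$ further gates. Indeed, it is the product of a bounded power of $W^{-2}$ and an integer with $O(1)$ digits in base $\lceil\sqrt W\rceil$, and the base and each digit are single sum gates. The functions
\[
\vartheta(u)=\sigma(1-\sigma(-u)),\qquad\phi(u)=\vartheta(u)-\vartheta(u-1),\qquad\psi(u)=\vartheta(u+1)-\vartheta(u-2)
\]
also cost $O(1)$ gates. They are continuously differentiable with values in $[0,1]$. We have $\vartheta=0$ on $(-\infty,-1]$ and $\vartheta=1$ on $[0,\infty)$. So $\phi$ vanishes outside $(-1,1)$ and $\sum_{i\in\Z}\phi(\cdot-i)=1$, while $\psi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The following three operations, with integer parameters of size at most $W^C$, add only $O(1)$ to the depth.

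\emph{Division.} For integers $0\le u<AB$ we have $\lfloor u/B\rfloor=\sum_{i=1}^{A-1}\vartheta(u-iB)$. Dividing first by $\lceil\sqrt A\rceil B$, and then the remainder by $B$, we compute $\lfloor u/B\rfloor$ with $O(\sqrt A)$ gates.

\emph{Tables.} A function $c:\{0,\dots,A^2-1\}\to\{0,\pm1\}$ costs $O(A)$ gates. Write $u=Au_1+u_2$ by division, and use
\[
c(u)=\sum_{i=0}^{A-1}\phi(u_1-i)\sum_{i'=0}^{A-1}c(Ai+i')\,\phi(u_2-i').
\]
Each inner sum is one gate. A table with bounded integer entries is a sum of $O(1)$ such tables.

\emph{Selection.} Let $I\subset\Z$ be finite and let $I_0,I_1,I_2$ be its residue classes modulo $3$. For any function $G$ and any real $y$,
\begin{equation}\label{eq:select}
\sum_{i\in I}\phi(y-i)\,G(i,w)=\sum_{e=0}^2\Big(\sum_{i\in I_e}\phi(y-i)\Big)\,G\Big(\sum_{i\in I_e}i\,\psi(y-i),\,w\Big).
\end{equation}
Indeed, if $\phi(y-i)\ne0$ for some $i\in I_e$, then $\psi(y-i)=1$, and $|y-i'|>2$ for all other $i'\in I_e$. So the left side costs three copies of a circuit for $G$ and $O(|I|)$ further gates.

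We must approximate the factors of Theorem~\ref{thm:factor} by multiples of $\chi$. Division by $\chi$ loses a derivative at the boundary, but the local order of approximation survives.

\begin{lemma}[Local Approximation with Cutoff]\label{lem:local}
Let $t=k+\alpha\in\{\gamma,\bar s\}$. Let $g:\Ob\to\R$ vanish on $\partial\Omega$ with $\|g\|_{1+t}\le1$. For $y\in\Ob$ and $\rho>0$ there is a polynomial $P$ of degree at most $2k+1$ with
\[
|g-\chi P|+\rho\,|\nabla(g-\chi P)|\le C\rho^{1+t}\qquad\text{on }\{x\in\Ob:|x-y|\le\rho\}.
\]
\end{lemma}
\begin{proof}
Let $y_0$ be a boundary point nearest to $y$ and put $\tau=|y-y_0|\le1$. After a rotation, $y_0=e_d$. Near $y_0$, the smooth coordinates $z=(x_1,\dots,x_{d-1},1-|x|^2)$ flatten the boundary. Since $g=0$ for $z_d=0$, the Taylor polynomial of $g$ in $z$ of degree $k+1$ at $z=0$ is divisible by $z_d$. In terms of $x$ it equals $\chi P_0$, where $P_0$ has degree at most $2k$ and bounded coefficients. The function $g_1=g-\chi P_0$ has $\|g_1\|_{1+t}\le C$, and its derivatives up to order $k+1$ vanish at $y_0$. Thus
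\[
|D^ig_1(x)|\le C|x-y_0|^{1+t-i}\qquad(x\in\Ob,\ 0\le i\le k+1).
\]
If $\tau\le\rho$, take $P=P_0$.

Let now $\tau>\rho$. As $\chi(y)\ge\tau$, we have $|D^i(1/\chi)(y)|\le C\tau^{-1-i}$. Let $P_1$ be the Taylor polynomial of $g_1/\chi$ of degree $k+1$ at $y$. By the Leibniz rule, its coefficients of degree $i$ are $O(\tau^{t-i})$. On $\Ob$ the function $\chi$ is a quadratic polynomial. So $\chi P_1$ is the Taylor polynomial of $g_1$ of degree $k+1$ at $y$, plus terms of degrees $k+2$ and $k+3$ in $x-y$. Their coefficients are $O(\tau^{\alpha-1})$, hence $O(\rho^{\alpha-1})$. Taylor's theorem gives the claim for $P=P_0+P_1$.
\end{proof}

\begin{theorem}[Approximation by Circuits]\label{thm:approx}
Let $g:\Ob\to\R$ satisfy $[g]\le1$, and let $J\ge2$ be even with $2^{J/2}\le W$. There is a circuit of depth $O(1)$ with $O(2^{Jd/2})$ nodes outside the pool whose output $N$ satisfies
\[
|g-\chi N|+2^{-J}|\nabla(g-\chi N)|\le C\,2^{-J(s+1)}\qquad\text{on }\Ob .
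\]
\end{theorem}
\begin{proof}
\emph{Step 1: cells.} For $0\le l\le J$ and $k\in\{0,\dots,2^l-1\}^d$ put $\rho_l=2^{2-l}$ and $z=z_{l,k}=\rho_lk-(2,\dots,2)$. Define
\[
V_{l,k}=z+[-\rho_l,\rho_l]^d,\quad U_{l,k}=z+[-2\rho_l,2\rho_l]^d,\quad|v|_{l,k}=\sup_{U_{l,k}\cap\Ob}\big(|v|+\rho_l|\nabla v|\big).
\]
The parent of $(l,k)$ is $(l-1,\lfloor k/2\rfloor)$. Both cubes are contained in the corresponding cubes of the parent. Call $(l,k)$ active if $V_{l,k}$ contains a point $y\in\Ob$. Parents of active cells are active. For an active cell, split $g$ by \eqref{eq:split} with $\rho=2^{-l}$ and apply Lemma~\ref{lem:local} to both parts, with radius $3\sqrt d\rho_l$. This gives a polynomial $P_{l,k}$ of degree at most $2\lceil s\rceil+1$ with
\begin{equation}\label{eq:localP}
|g-\chi P_{l,k}|_{l,k}\le C\rho_l^{s+1}.
\end{equation}

For polynomials $P=\sum_\beta a_\beta((x-z)/\rho_l)^\beta$ of this degree and active cells, we claim that
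\begin{equation}\label{eq:equiv}
|\chi P|_{l,k}\asymp(\chi(z)+\rho_l)\max_\beta|a_\beta| .
\end{equation}
The upper bound holds because $\chi$ is $2$-Lipschitz. For the lower bound put $\tau=\rho_l/4\le1$. The ball $\{(1-\tau)y+\tau x:|x|\le\frac12\}$ has radius $\rho_l/8$ and lies in $U_{l,k}\cap\Ob$. On this ball, concavity of $\chi$ on $\Ob$ gives
\[
\chi\ge(1-\tau)\chi(y)+\tfrac34\tau\ge\tfrac34\max\{\chi(y),\tau\}\ge c(\chi(z)+\rho_l).
\]
The supremum of $|P|$ on the ball is at least $c\max|a_\beta|$, by rescaling and equivalence of norms in finite dimension. This proves \eqref{eq:equiv}.

\emph{Step 2: rounding.} We round coefficients to multiples of
\[
u_{l,k}=2^{-\lceil l(s+1)\rceil}\sum_{i=0}^l2^i\,\vartheta\big(1-2^i(1-|z|^2)\big).
\]
The $i$-th summand is $2^i$ if $2^i\chi(z)\le1$, and $0$ if $2^i\chi(z)\ge2$. Hence $u_{l,k}\asymp\rho_l^{s+1}/(\chi(z)+\rho_l)$. Define recursively
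\begin{equation}\label{eq:recursion}
\widehat P_{l,k}=\widehat P_{\mathrm{par}}+u_{l,k}\sum_\beta c_{l,k,\beta}\Big(\frac{x-z}{\rho_l}\Big)^\beta,\qquad c_{l,k,\beta}\in\Z,
\end{equation}
where $\widehat P_{\mathrm{par}}$ is the polynomial of the parent, or $0$ if $l=0$. For inactive cells take $c_{l,k,\beta}=0$. For active cells choose the integers so that the coefficients $a_\beta$ of $\widehat P_{l,k}-P_{l,k}$ have modulus at most $u_{l,k}$. By \eqref{eq:localP} and \eqref{eq:equiv},
\begin{equation}\label{eq:rounded}
|g-\chi\widehat P_{l,k}|_{l,k}\le C\rho_l^{s+1},
\end{equation}
with $C$ independent of $l$. Combining \eqref{eq:localP} with \eqref{eq:rounded} for the parent, or with $|g|_{0,0}\le C$ if $l=0$, we get $|\chi(P_{l,k}-\widehat P_{\mathrm{par}})|_{l,k}\le C\rho_l^{s+1}$. So \eqref{eq:equiv} shows that $|c_{l,k,\beta}|\le C$.

With $y_i=(x_i+2)/\rho_J$, set
\[
N(x)=\sum_k\Big(\prod_{i=1}^d\phi(y_i-k_i)\Big)\widehat P_{J,k}(x).
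\]
On $\Ob$ the products form a partition of unity subordinate to the active cubes $V_{J,k}$. Their overlap is bounded and their gradients are $O(2^J)$. The error bound follows from \eqref{eq:rounded}.

\emph{Step 3: the circuit.} We first compute $(k,x)\mapsto\widehat P_{J,k}(x)$ for integer inputs $k\in\{0,\dots,2^J-1\}^d$. It is the sum over $l$ of the increments in \eqref{eq:recursion} at the ancestors $k^{(l)}=\lfloor k/2^{J-l}\rfloor$, and we treat all levels in parallel. Division gives $k^{(l)}$ with $O(2^{l/2})$ gates. The point $z$, the number $u_{l,k^{(l)}}$ and the monomials cost $O(l+1)$ gates. The integers $c_{l,k^{(l)},\beta}$ are read from tables indexed by $\sum_i2^{l(i-1)}k_i^{(l)}<2^{ld}$, at a cost of $O(2^{ld/2})$ gates. In total we use $O(2^{Jd/2})$ gates and depth $O(1)$. All constants are dyadic, with numerators and denominators at most $2^{CJ}\le W^{2C}$.

It remains to sum over $k$. With $K=2^{J/2}$ and $y\in[0,K^2]$, every function $G$ satisfies
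\[
\sum_{k\in\Z}\phi(y-k)G(k)=\sum_{i=0}^K\phi(y/K-i)\sum_{|i'|\le K}\phi(y-Ki-i')\,G(Ki+i').
\]
This is because the outer weights sum to $1$, and the inner sum equals the left side whenever $|y-Ki|<K$. So two selections \eqref{eq:select} per coordinate compute $N$ on $\Ob$. They multiply the size by $3^{2d}$ and add $O(K)$ gates.
\end{proof}

\subsection{Statistical Learning and Empirical Risk Minimization}
For an $m$-stable field $\eta_\theta$ let $p_\theta=\det D\Psi^{1/m}(\eta_\theta)$. As in \cite{EGR}, the learned measure is $p_\theta\nu=(\Psi^{1/m}(\eta_\theta))^{-1}_*\nu$. We identify measures with their densities and define the hypothesis spaces
\[
\cH_{L,W,m}=\{p_\theta:\theta\in[-1,1]^q,\ \eta_\theta\text{ is $m$-stable}\},\qquad
\cH^{\#}_{L,W,m}=\{p_\theta:\theta\in\mathcal A_W^q,\ \eta_\theta\text{ is $m$-stable}\}.
\]
Both contain the density $1$, obtained for $\theta=0$. To sample from $p_\theta\nu$ one inverts each step by a fixed point iteration, which contracts by the factor $\frac58$.

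Let $X_1,\dots,X_n$ be independent with law $\mu=f\nu$. The loss and the empirical risk of a density $p$ are
\[
\KL(f\|p)=\int f\log\frac fp\dd\nu,\qquad\Ln(p)=-\frac1n\sum_{i=1}^n\log p(X_i).
\]
An empirical risk minimizer (ERM) is any minimizer of $\Ln$ over a hypothesis space. It exists, since the set of stable parameters is compact and $\Ln$ is continuous on it. Our bounds hold for all minimizers simultaneously. A learner $\widehat p_n$ is \emph{$(\varepsilon,\delta)$-PAC} on a class $\cT$ if $\Pr(\KL(f\|\widehat p_n)>\varepsilon)\le\delta$ for every $f\nu\in\cT$.

\begin{remark}
The target space of \cite{EGR}, with densities bounded away from zero, is contained in $\bigcup_{s>k,\,H\ge2}\cT_{s,H}$. The PAC theorem there concerns the subclass generated by vector fields with a given $C^k$ bound. By Liouville's formula, this subclass lies in $\cT_{k-1,H}$ for some $H$. Our results thus cover both settings.
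\end{remark}

\section{Main Results}\label{sec:main}
We first show that the model error contains no discretization term. We then bound the generalization error on the scale $1/n$.

\subsection{Model Error Bounds}
Fix $\kappa=\min\{\frac14,\Lambda|b_*|/2\}$.

\begin{theorem}[Model Error with a Fixed Number of Steps]\label{thm:model}
There is a depth $L_0$, depending only on $d$, $s$ and the scheme, such that for all $H$, $W$ and $f\nu\in\cT_{s,H}$ some $p^*\in\cH^{\#}_{L_0,W,m_H}$ satisfies
\[
\|\log f-\log p^*\|_0\le H^CW^{-2s/d}.
\]
\end{theorem}
\begin{proof}
We may assume $W\ge H^{C'}$ for a large constant $C'$. Otherwise $p^*=1$ works after enlarging $C$, since $|\log f|\le\log H$.

Let $m=m_H$ and take $g_1,\dots,g_m$ from Theorem~\ref{thm:factor}. Choose an integer $1\le M\le H^C$ with $[g_i]\le M|b_*|$ for all $i$. Let $J$ be the largest even integer with $C_2m2^{Jd/2}\le W$, where $C_2$ is a large constant. Then $J\ge2$ and $2^{-J}\le C(m/W)^{2/d}$. Apply Theorem~\ref{thm:approx} to the components of $g_i/(Mb_*)$. We obtain circuits $N_i$ such that $\widehat g_i=Mb_*\chi N_i$ satisfies
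\begin{equation}\label{eq:ghat}
|g_i-\widehat g_i|\le CM2^{-J(s+1)},\qquad\|Dg_i-D\widehat g_i\|\le CM2^{-Js}\le\kappa\qquad\text{on }\Ob .
\end{equation}
The last inequality holds if $C'$ is large.

By Assumption~\ref{ass:rk} there is an integer $K\ge4$ with $K\operatorname{dist}(c_l-c_*,\Z)\ge3$ for all $l\ne l_*$. Define
\[
N(x,t)=mM\sum_{i=1}^m\psi_i(t)N_i(x),\qquad\psi_i(t)=\psi\big(K(mt-i+1)-\lfloor Kc_*\rfloor\big).
\]
This circuit has depth at most some constant $L_0$ and size $O(m2^{Jd/2})+\lceil\sqrt W\rceil\le W/4$. By Lemma~\ref{lem:circuit}, $N=N_\theta$ with $\theta\in\mathcal A_W^q$. As $K\ge4$, at most one $\psi_i(t)$ is nonzero at each time. Hence $\Lip(\eta_\theta(\cdot,t))\le m\max_i\Lip(\widehat g_i)/|b_*|\le2\kappa m/|b_*|\le\Lambda m$, and $\eta_\theta$ is $m$-stable.

Stage $l$ of step $i'$ is evaluated at time $(i'-1+c_l)h$. There the argument of $\psi$ in $\psi_i$ is
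\[
K(i'-i+c_l-c_*)+(Kc_*-\lfloor Kc_*\rfloor).
\]
It lies in $[0,1)$ if $(i',l)=(i,l_*)$, and has modulus at least $2$ otherwise. So in step $i$ we have $k_l=0$ for $l\ne l_*$, $Y_{l_*}=x$ and $k_{l_*}=mM\chi(x)N_i(x)$. The $i$-th Runge--Kutta step is therefore exactly $\id+\widehat g_i$.

Fix $x_0=\widehat x_0\in\Ob$, and let $x_i=x_{i-1}+g_i(x_{i-1})$ and $\widehat x_i=\widehat x_{i-1}+\widehat g_i(\widehat x_{i-1})$. By \eqref{eq:ghat},
\[
|x_i-\widehat x_i|\le2|x_{i-1}-\widehat x_{i-1}|+CM2^{-J(s+1)} .
\]
Since $2^m\le H^C$, this gives $|x_i-\widehat x_i|\le H^C2^{-J(s+1)}$. Put $p^*=p_\theta$. The chain rule, \eqref{eq:factor} and \eqref{eq:logdet} yield
\begin{align*}
|\log f(x_0)-\log p^*(x_0)|
&\le\sum_{i=1}^m\big|\log\det(I+Dg_i(x_{i-1}))-\log\det(I+D\widehat g_i(\widehat x_{i-1}))\big|\\
&\le\sum_{i=1}^m\Big(H^C|x_{i-1}-\widehat x_{i-1}|^{\min\{s,1\}}+CM2^{-Js}\Big).
\end{align*}
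As $(s+1)\min\{s,1\}\ge s$, this is at most $H^C2^{-Js}\le H^CW^{-2s/d}$.
\end{proof}

\subsection{Generalization Error Bounds}
By Lemma~\ref{lem:stable}, stability alone bounds the log-densities by $dm$, whatever the size of the network. This bound enters the next estimate only linearly.

\begin{theorem}[Deviation Bounds]\label{thm:deviation}
Let $f\nu\in\cT_{s,H}$, let $p$ be a density with $|\log p|\le dm$, and let $z>0$. Put $\Gamma_m=2\e^{d/2}H^{1/(2m)}$. Each of the following holds with probability at least $1-\e^{-z}$:
\begin{align}
\KL(f\|p)&\le\Gamma_m\big(\Ln(p)-\Ln(f)+2mz/n\big),\label{eq:lower}\\
\Ln(p)-\Ln(f)&\le\|\log f-\log p\|_0^2+z/n.\label{eq:upper}
\end{align}
\end{theorem}
\begin{proof}
Let $\ell=\log(f/p)$, $\lambda=1/(2m)\le\frac12$ and $B=\log H+dm$. Then $\ell\le B$, and $\E\,\e^{-\ell}=1$ under $f\nu$. Convexity of the exponential gives
\begin{align*}
\e^{-\lambda u}-\e^{-u}&\ge\e^{-\lambda B}(1-\lambda)(1-\e^{-u})&&(0\le u\le B),\\
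\e^{-u}-\e^{-\lambda u}&\ge(1-\lambda)(\e^{-u}-1)&&(u\le0).
\end{align*}
Since $\e^{-\lambda B}(1-\lambda)\ge1/\Gamma_m$, integration between $0$ and $\ell$ shows that
\[
\lambda^{-1}(1-\e^{-\lambda\ell})+\e^{-\ell}-1\ge\Gamma_m^{-1}(\ell+\e^{-\ell}-1).
\]
Taking expectations, $\E\,\e^{-\lambda\ell}\le1-\lambda\KL(f\|p)/\Gamma_m\le\exp(-\lambda\KL(f\|p)/\Gamma_m)$. So the random variable $\exp\big(n\lambda\KL(f\|p)/\Gamma_m-\lambda\sum_i\ell(X_i)\big)$ has mean at most $1$. Markov's inequality gives \eqref{eq:lower}, because $\frac1n\sum_i\ell(X_i)=\Ln(p)-\Ln(f)$.

With $\tau=\|\ell\|_0$ we have $\E\,\e^\ell=2\E\cosh\ell-1\le\cosh^2\tau\le\e^{\tau^2}$. Markov's inequality for $\exp\sum_i\ell(X_i)$ gives \eqref{eq:upper}.
\end{proof}

For real weights we also need a covering estimate.

\begin{lemma}[Metric Entropy]\label{lem:net}
There is a subset $\mathcal N\subset\cH_{L_0,W,m}$ with $\log|\mathcal N|\le CW^2(m+\log(nW))$ such that every $p\in\cH_{L_0,W,m}$ satisfies $\|\log p-\log p'\|_0\le1/n$ for some $p'\in\mathcal N$.
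\end{lemma}
\begin{proof}
We use the maximum norm on parameters. The function $\sigma$ is $2A$-Lipschitz on $[-A,A]$, and $\sigma'$ is $2$-Lipschitz. By induction over the $L_0$ layers, all neurons and their $x$-gradients are bounded by $W^C$ and are $W^C$-Lipschitz in $(x,\theta)\in\Ob\times[-1,1]^q$, uniformly in $t\in[0,1]$. The same follows for $\eta_\theta$ and $D_x\eta_\theta$. For stable parameters all stage points lie in $\Ob$. So one step and its Jacobian are $W^C$-Lipschitz in $x\in\Ob$ and stable $\theta$.

Each step is also $2$-Lipschitz in $x$. Hence the trajectories for stable $\theta,\theta'$ differ by at most $2^mW^C|\theta-\theta'|_\infty$. By \eqref{eq:logdet},
\[
\|\log p_\theta-\log p_{\theta'}\|_0\le4^mW^C|\theta-\theta'|_\infty .
\]
Divide $[-1,1]^q$ into cubes of side at most $(n4^mW^C)^{-1}$, and pick one stable parameter from each cube that contains one.
\end{proof}

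\subsection{Learnability of H\"older Densities}
The first learner knows neither $s$ nor $H$. It selects depth, width and number of steps with a penalty that is essentially proportional to the cost $mq$ of evaluating the discrete flow.

\begin{theorem}[Adaptive Learnability]\label{thm:adaptive}
Let $\delta\in(0,1)$. Let $\widehat p_n$ minimize
\[
\Ln(p)+\frac{2m}{n}\big(2q+L+W+m+\log(2/\delta)\big)
\]
over all $L,W,m$ and all $p\in\cH^{\#}_{L,W,m}$. For every $s>0$, $H\ge2$ and $f\nu\in\cT_{s,H}$, with probability at least $1-\delta$,
\[
\KL(f\|\widehat p_n)\le H^C\Big(n^{-\frac{2s}{2s+d}}+\frac{\log(2/\delta)}n\Big).
\]
For the choice $\delta=n^{-2}$ we have $\KL(f\|\widehat p_n)=O(H^Cn^{-2s/(2s+d)})$ for all large $n$, almost surely.
\end{theorem}
\begin{proof}
A minimizer exists: each class is finite, and $\Ln\ge-dm$ shows that the objective tends to infinity with $L+W+m$. Apply \eqref{eq:lower} to every $p\in\cH^{\#}_{L,W,m}$ with $z=2q+L+W+m+\log(2/\delta)$. Since $|\cH^{\#}_{L,W,m}|\le6^q\le\e^{2q}$ and $\sum\e^{-L-W-m}\le1$, all these bounds hold together with probability at least $1-\delta/2$. The term $2mz/n$ is the penalty, and $\Gamma_m\le2\e^{d/2}\sqrt H$.

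Let $W_n\ge2$ be the least power of two with $W_n\ge n^{d/(4s+2d)}$, and take $p^*\in\cH^{\#}_{L_0,W_n,m_H}$ from Theorem~\ref{thm:model}. By minimality of $\widehat p_n$,
\[
\KL(f\|\widehat p_n)\le2\e^{d/2}\sqrt H\Big(\Ln(p^*)-\Ln(f)+Cm_H\frac{W_n^2+m_H+\log(2/\delta)}n\Big).
\]
Now apply \eqref{eq:upper} to $p^*$ with $z=\log(2/\delta)$, and use $W_n^{-4s/d}+W_n^2/n\le Cn^{-2s/(2s+d)}$. The last claim follows from the Borel--Cantelli lemma.
\end{proof}

\subsection{PAC-Learnability of $\cT_{s,H}$}
We come to the main theorem. Depth and number of steps are fixed, and only the width depends on the precision.

\begin{theorem}[PAC Learning with a Fixed Number of Steps]\label{thm:pac}
Let $d\ge1$, $s>0$, $H\ge2$ and $\varepsilon,\delta\in(0,1)$. Let the scheme satisfy Assumption~\ref{ass:rk}, and let $m=m_H=\lceil C_0\log H\rceil$.
\begin{itemize}
\item[(i)] For every $f\nu\in\cT_{s,H}$, with probability at least $1-\delta$, every ERM over $\cH^{\#}_{L_0,W,m}$ satisfies
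\begin{equation}\label{eq:main}
\KL(f\|\widehat p_n)\le H^CW^{-4s/d}+C\log H\,\frac{W^2+\log(2/\delta)}n .
\end{equation}
For $W\asymp n^{d/(4s+2d)}$ this is the bound \eqref{eq:intro}.
\item[(ii)] There is a width $W$, with $q\le H^C\varepsilon^{-d/(2s)}$, for which this ERM is $(\varepsilon,\delta)$-PAC on $\cT_{s,H}$ whenever
\[
n\ge n(\varepsilon,\delta)=H^C\varepsilon^{-1-\frac d{2s}}+C\log H\,\frac{\log(2/\delta)}\varepsilon .
\]
\item[(iii)] For an ERM over $\cH_{L_0,W,m}$, the bound \eqref{eq:main} holds with $W^2\log(nWH)$ in place of $W^2$. For $n\ge3$ and $W\asymp(n/\log n)^{d/(4s+2d)}$ this gives
\[
\KL(f\|\widehat p_n)\le H^C\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+d}}+C\log H\,\frac{\log(2/\delta)}n .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Since $m\ge\log H$, we have $\Gamma_m\le2\e^{(d+1)/2}$. For (i) let $\mathcal N=\cH^{\#}_{L_0,W,m}$, so that $\log|\mathcal N|\le CW^2$. For (iii) let $\mathcal N$ be the set from Lemma~\ref{lem:net}. Apply \eqref{eq:lower} to all elements of $\mathcal N$ with $z=\log|\mathcal N|+\log(2/\delta)$. Apply \eqref{eq:upper}, with $\log(2/\delta)$ in place of $z$, to the density $p^*$ of Theorem~\ref{thm:model}, which lies in both hypothesis spaces. All these bounds hold together with probability at least $1-\delta$.

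Choose $p'\in\mathcal N$ with $\|\log\widehat p_n-\log p'\|_0\le1/n$. Then $\Ln(p')\le\Ln(p^*)+1/n$, and therefore
\[
\KL(f\|\widehat p_n)\le\KL(f\|p')+\frac1n\le\Gamma_m\Big(\|\log f-\log p^*\|_0^2+\frac{1+\log(2/\delta)+2mz}n\Big)+\frac1n .
\]
This proves (i) and (iii). For (ii), take the least $W$ for which the first term of \eqref{eq:main} is at most $\varepsilon/2$. Then $W^2\le H^C\varepsilon^{-d/(2s)}$, and the second term is at most $\varepsilon/2$ for $n\ge n(\varepsilon,\delta)$.
\end{proof}

\begin{remark}
Every fixed $m\ge m_H$ equals $m_{H'}$ for some $H'\ge H$. The same rates therefore hold for it, with constants depending on $m$. As in \cite{EGR}, the theorem concerns exact minimizers and the measure defined by the discrete flow. It makes no claim about the cost of the optimization, or about the exact flow of the learned field.
\end{remark}

\subsection{Optimality}
None of the three resources in Theorem~\ref{thm:pac}(ii) can be reduced in order: the steps as a function of $H$, the samples as a function of $(\varepsilon,\delta)$, and the weights as a function of $\varepsilon$. Parts (ii) and (iii) below use standard packing arguments \cite[Chapter 2]{Tsybakov}.

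\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $H\ge2$, $0<\varepsilon\le c$ and $0<\delta\le\frac18$.
\begin{itemize}
\item[(i)] If $m\le(\log H)/(d+s)-C$, there is $\mu\in\cT_{s,H}$ with $\KL\big(\mu\,\|\,(\Psi^{1/m}(\eta))^{-1}_*\nu\big)\ge1$ for every $m$-stable field $\eta$.
\item[(ii)] Every learner that is $(\varepsilon,\delta)$-PAC on $\cT_{s,H}$ needs $n\ge c\,(\varepsilon^{-1-d/(2s)}+\varepsilon^{-1}\log(1/\delta))$.
\item[(iii)] If such a learner takes its values in $\cH^{\#}_{L,W,m}$, then $q\ge c\,\varepsilon^{-d/(2s)}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix a density $\varphi\in C_c^\infty(\Omega)$. Put $\rho=\e^{-m-4}$, $f=\frac12+\frac12\rho^{-d}\varphi(\cdot/\rho)$ and $\mu=f\nu$. Then $f\ge\frac12$, and $\|f\|_s\le C'\rho^{-d-s}\le H$ by the assumption on $m$. The ball $B=\{|x|\le\rho\}$ has $\mu(B)\ge\frac12$. By Lemma~\ref{lem:stable}, the measure $\widehat\mu$ of any $m$-stable field has $\widehat\mu(B)\le\e^{dm}\rho^d=\e^{-4d}$. The data processing inequality for the partition $\{B,\Ob\setminus B\}$ gives
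\[
\KL(\mu\|\widehat\mu)\ge\mu(B)\log\frac1{\widehat\mu(B)}-\log2\ge2d-\log2\ge1 .
\]

(ii), (iii) Fix a nonzero smooth function $\varphi$ with integral zero, supported in the interior of $Q$. Let $x_i$ be the centres of the $K^d$ congruent subcubes of $Q$, where $K\ge32$. For $\omega\in\{0,1\}^{K^d}$ put
\[
f_\omega=1+c_1K^{-s}\sum_i\omega_i\,\varphi(K(\cdot-x_i)).
\]
For small $c_1$ we have $\|f_\omega-1\|_s\le\frac12$, so $f_\omega\nu\in\cT_{s,2}\subset\cT_{s,H}$. Moreover $\KL(f_\omega\|f_{\omega'})\le\int(f_\omega-f_{\omega'})^2/f_{\omega'}\dd\nu\le CK^{-2s}$. By the Varshamov--Gilbert bound, there are $M\ge2^{K^d/8}$ of these densities with pairwise $L^1(\nu)$ distances at least $c_2K^{-s}$. Choose $K\asymp\varepsilon^{-1/(2s)}$ with $c_2K^{-s}>2\sqrt{2\varepsilon}$. By Pinsker's inequality, no probability measure is within KL divergence $\varepsilon$ of two of them.

A PAC learner must therefore have at least $M$ possible outputs. This gives $6^q\ge M$, which is (iii). The learner also identifies each of the $M$ densities with error probability at most $\delta$. Fano's inequality gives $(1-\delta)\log M\le Cn\varepsilon+\log2$, so $n\ge c\,\varepsilon^{-1-d/(2s)}$. The Bretagnolle--Huber inequality for two of the densities gives $2\delta\ge\frac12\e^{-Cn\varepsilon}$, so $n\ge c\,\varepsilon^{-1}\log(1/\delta)$.
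\end{proof}

\end{document}
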